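# Exactly optimal control-limit policies for discrete time investment with costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the growth optimal policy in a discrete time market with $m$ assets, IID price relatives, proportional transaction costs and a margin requirement. For this model Iyengar constructed $\epsilon$-optimal continuous policies and $\epsilon$-optimal control-limit policies with a connected no-trade set. Assuming only a logarithmic moment, we show that one control-limit policy is exactly optimal, almost surely and from every initial portfolio, and that its no-trade set has the Čech cohomology of a point. If the support of the normalized price relative vector has infinite $(m-2)$-dimensional Hausdorff measure, this policy is continuous and its no-trade set is contractible. Continuity was previously known under full support and without short sales. Positive measure does not suffice: we give a five-asset market with short sales in which no continuous stationary policy is optimal and the no-trade set is not path connected. Finally, suppose that short sales are prohibited, the law of the normalized price relatives is not singular, and the no-trade set avoids the boundary of the simplex. Then a bi-Lipschitz change of coordinates turns the optimal policy into the nearest-point projection onto a polytope that depends only on the costs.

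## 1 Introduction

An investor who pays proportional transaction costs wants the largest long-run growth rate of wealth. Which portfolios should be left alone, and how should the others be corrected? We study this question in a discrete time market whose price relative vectors are independent and identically distributed (IID).

Without costs the answer is due to Kelly [13] and Breiman [4]: return in every period to the log-optimal portfolio. With costs one expects a *control-limit* policy, which does nothing on a no-trade set and moves every other portfolio to the boundary of that set. For growth optimal investment in continuous time see [2, 19]. In discrete time consumption and investment problems this form goes back to Constantinides [6] and to Abrams and Karmarkar [1]. The latter showed by convex duality that with several assets the no-trade region is connected, though not necessarily convex. For a mean-variance objective the region is a parallelogram [14].

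Our starting point is the work of Iyengar [10] on IID markets in which short sales are limited by a margin. He solved the Bellman equation and obtained a measurable stationary optimal policy. His structural results are approximate. For each $\epsilon>0$ he found an $\epsilon$-optimal continuous policy, which attains its rate almost surely after an initial correction. He also found an $\epsilon$-optimal control-limit policy with a compact connected no-trade set, and showed for two assets that such a policy attains its rate almost surely.

Later work mostly excludes short sales. Györfi and Vajda [8] and Györfi and Walk [9] constructed almost surely optimal strategies for Markov markets. Palczewski and Stettner [16] allowed fixed costs, and Pitera and Stettner [17] treated risk sensitive criteria. The result closest to ours is due to Jelito and Stettner [11, Theorem 3.14]. For a family of criteria that includes the growth rate, they proved that the maximizer in the Bellman equation is unique and continuous when short sales are prohibited and the normalized price relatives have full support in the simplex.

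We prove the following results for the model of [10], under a logarithmic moment condition. Let $\mathcal X$ denote the support of the price relative vector, normalized to lie in the $(m-1)$-dimensional simplex.

(a) In every such market one control-limit policy attains the optimal growth rate almost surely from every initial portfolio. Its no-trade set has the Čech cohomology of a point (Theorem 1).

(b) If $\mathcal X$ has infinite $(m-2)$-dimensional Hausdorff measure, then for all costs and margins the maximizer in the Bellman equation is unique and continuous, and the no-trade set is contractible. The same holds if $\mathcal X$ spans $\mathbf R^m$ and the costs are below an explicit level (Theorem 2).

(c) In (b), "infinite" cannot be replaced by "positive". There is a five-asset market with short sales, whose support has positive three-dimensional measure, in which no continuous stationary policy is optimal and the no-trade set is not path connected (Theorem 3).

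(d) Suppose short sales are prohibited and the normalized law is not singular. On the portfolios whose optimal target holds every asset, the optimal policy is locally Lipschitz and is conjugate to the Euclidean projection onto the polytope of bid-ask prices. If the no-trade set avoids the boundary of the simplex, it is a bi-Lipschitz copy of this polytope, and a real-analytic copy in a nondegenerate lognormal market (Theorem 4).

Thus $\epsilon$ can always be removed from Theorems 4, 5 and 6 of [10]. It can be removed from Theorem 3 of [10] under a condition much weaker than full support, but not in general. The exact control-limit form and the almost sure optimality in (a) have the precedents [1, 8, 9] in other models. The main new results are the cohomological statement in (a), together with (b), (c) and (d).

Section 2 sets up the model. Section 3 contains (a)–(c), and Section 4 contains (d). Section 5 lists limitations and open questions. All proofs are collected in the Appendix.

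## 2 Problem formulation

For $x,y\in\mathbf R^m$, $m\ge2$, we write $\langle x,y\rangle$ for the inner product and $xy$ for the coordinatewise product. Powers, exponentials and logarithms of vectors are also coordinatewise. The $\ell^1$ norm is $|x|$, the Euclidean norm is $\|x\|$, and $[x]=x/\langle\mathbf 1,x\rangle$. The simplex is $\Delta$ and its relative interior is $\Delta^\circ$.

The price relative vectors $X_1,X_2,\dots$ are IID copies of $X\in\mathbf R^m_+\setminus\{0\}$. Throughout we assume
$$\mathbf E\big|\log|X|\big|<\infty .$$
Individual coordinates of $X$ may vanish. The closed support of $[X]$ is $\mathcal X\subset\Delta$.

A *position* $x\in\mathbf R^m$ lists the dollars held in each asset. Asset $i$ is bought at $1+\lambda_i$ and sold at $1-\lambda_i$ per dollar, where $0\le\lambda_i<1$. The liquidation value of $x$ is
$$\ell(x)=\sum_i(x_i-\lambda_i|x_i|)=\min_{q\in Q}\langle q,x\rangle,\qquad Q=\prod_i[1-\lambda_i,1+\lambda_i].$$
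The position $z$ can be reached from $x$ exactly when $\ell(x-z)\ge0$, which we write as $x\succeq z$. This relation is transitive and is preserved by sums and positive multiples. Put $\mathcal C=\{x:\ell(x)>0\}$.

Fix a margin $M\in(1,\infty]$. The permitted positions form the closed convex cone
$$\widehat{\mathcal S}=\Big\{x:\ \sum_i(1-\lambda_i)x_i^+\ge M\sum_i(1+\lambda_i)x_i^-\Big\}.$$
For $M=\infty$ this means $\widehat{\mathcal S}=\mathbf R^m_+$. With $\kappa=\frac12(1-\frac1M)(1-\lambda_{\max})$, the definition gives
$$\kappa|x|\le\ell(x)\le\langle\mathbf 1,x\rangle\le|x|,\qquad x\in\widehat{\mathcal S}.\tag{1}$$
The positions that remain permitted after a market move form the closed convex cone
$$\widehat{\mathcal K}=\{z\in\widehat{\mathcal S}:\ z\xi\in\widehat{\mathcal S}\text{ for all }\xi\in\mathcal X\}\supset\mathbf R^m_+ .$$
Intersecting these cones with $\{\langle\mathbf 1,\cdot\rangle=1\}$ gives compact convex sets of *portfolios* $\mathcal S$ and $\mathcal K$.

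For $b,z\in\mathcal S$, the largest $w$ with $b\succeq wz$ is $w(b,z)=\min_{q\in Q}\langle q,b\rangle/\langle q,z\rangle$. By (1),
$$\kappa^2/2\le w(b,z)\le1,\qquad -\log w(b,z)\le(2/\kappa)|b-z|.\tag{2}$$

Starting from $x_1\in\mathcal S$, a policy chooses in period $n$ a position $z_n\in\widehat{\mathcal S}$ with $x_n\succeq z_n$. The choice may use the past and independent randomization. Then $x_{n+1}=z_nX_n$. The policy is *admissible* if every $x_n$ lies in $\widehat{\mathcal S}\setminus\{0\}$ almost surely, which forces $z_n\in\widehat{\mathcal K}$. The wealth is $S_n=\langle\mathbf 1,x_n\rangle$ and the portfolio is $b_n=[x_n]$. The *growth rate* of the policy is $\liminf_n\frac1n\mathbf E\log S_n$, and $g^*$ is its supremum over admissible policies.

A *stationary* policy is a Borel map $\sigma:\mathcal S\to\mathcal K$ such that $\sigma(b)X\ne0$ almost surely for each $b$. It trades to $z_n=S_nw(b_n,\sigma(b_n))\sigma(b_n)$. It is a *control-limit* policy with closed no-trade set $\mathcal N$ if $\sigma(b)=b$ on $\mathcal N$ and $\sigma(b)\in\partial\mathcal N$ elsewhere. Boundaries are taken relative to $\mathcal S$.

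## 3 Results for general IID markets

We first write the Bellman equation in terms of positions. A *potential* is a concave function $V:\mathcal C\to\mathbf R$ with
$$V(e_1)=0,\qquad V(tx)=V(x)+\log t\quad(t>0),\qquad V(x)\ge V(y)\ \text{ if }x\succeq y,\tag{3}$$
which satisfies, for some constant $g$ and all $x\in\mathcal C$,
$$V(x)+g=\max\{F(z):\ z\in\widehat{\mathcal K},\ x\succeq z\},\qquad F(z)=\mathbf E\,V(zX).\tag{4}$$
Here $e_1$ is the first unit vector and $V(0)=-\infty$.

**Lemma 1** *A potential exists. If $M=\infty$, it can be chosen so that $u\mapsto V(e^u)$ and $u\mapsto F(e^u)$ are convex on $\mathbf R^m$.*

The first assertion is essentially Theorem 2 of [10]. We prove it by the fixed point method used in [11], in order to cover our assumptions and to obtain the second assertion.

**Lemma 2** *Let $V$ be a potential and put $G=e^V$, $G(0)=0$. Then $G$ is concave. There is a constant $C_0$, depending only on $\kappa$, with the following property. For each $x\in\widehat{\mathcal S}$ we have $C_0^{-1}|x|\le G(x)\le C_0|x|$, and there is a vector $p\in[C_0^{-1},C_0]\,Q$ such that $G\le\langle p,\cdot\rangle$ on $\mathcal C\cup\{0\}$, with equality at $x$.*

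We say that such a $p$ *supports* $G$ at $x$. In particular $G$ is $2C_0$-Lipschitz on $\widehat{\mathcal S}$.

Fix any potential. Let $\mathcal M(x)$ be the compact convex set of maximizers in (4), and put
$$\mathcal N=\{b\in\mathcal S:\ b\in\mathcal M(b)\}.$$
For $b\in\mathcal S$ let $\widehat\pi(b)$ be the point of $\mathcal M(b)$ nearest to $b$ in the Euclidean norm, and let $\pi(b)=[\widehat\pi(b)]$. So $\pi$ makes the smallest of the optimal trades.

**Theorem 1**

(i) *The map $\pi$ is a control-limit policy with no-trade set $\mathcal N$. For $b\notin\mathcal N$, the segment from $b$ to $\pi(b)$ meets $\mathcal N$ only at $\pi(b)$.*

(ii) *The set $\mathcal N$ is compact and has the Čech cohomology of a point. In particular it is nonempty and connected.*

(iii) *We have $g=g^*$. From every initial portfolio, $\pi$ has growth rate $g^*$ and satisfies $\frac1n\log S_n\to g^*$ almost surely. Every admissible policy satisfies $\limsup_n\frac1n\log S_n\le g^*$ almost surely.*

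For two assets it follows that $\mathcal N$ is an interval and that $\pi$ corrects to the nearer endpoint. For more assets, continuity of $\pi$ depends on the market. Let $\mathcal H^k$ denote $k$-dimensional Hausdorff measure, and consider two conditions.

**(H1)** $\mathcal H^{m-2}(\mathcal X)=\infty$.

**(H2)** For every $h\ne0$ there is $\xi\in\mathcal X$ with $|\langle h,\xi\rangle|>\sum_i\lambda_i|h_i|\xi_i$.

Condition (H1) does not involve the costs. It holds whenever $\mathcal X$ has Hausdorff dimension greater than $m-2$, however small its diameter. In particular it holds whenever the law of $[X]$ is not singular with respect to Lebesgue measure on $\Delta$.

Condition (H2) covers markets with finitely many outcomes. It holds if
$$\lambda_{\max}<\min_{\|h\|_\infty=1}\ \max_{\xi\in\mathcal X}|\langle h,\xi\rangle|,\tag{5}$$
and the right side is positive when $\mathcal X$ spans $\mathbf R^m$. Full support implies both conditions, for all costs.

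**Lemma 3** *Under (H1), $F$ is strictly concave on the subset of $\widehat{\mathcal K}$ where it is finite. Under (H2), for every bounded subset of $\widehat{\mathcal K}$ there is $c>0$ such that, on that subset,*
$$F\big(\tfrac12(z+z')\big)\ge\tfrac12F(z)+\tfrac12F(z')+c|z-z'|^2.\tag{6}$$

The first assertion is not inherited from $V$, which is constant along every optimal trade. The proof begins, as in [11], by noting that a flat segment of $F$ must be flat in every state of the market. The new step is to compare the supporting prices in two different states. This comparison confines $\mathcal X$ to finitely many Lipschitz hypersurfaces.

**Theorem 2** *Assume (H1) or (H2). Then $\mathcal M(b)$ is a single point for every $b\in\mathcal S$, and $\pi$ is continuous. The maps $b\mapsto(1-t)b+t\pi(b)$, $0\le t\le1$, form a strong deformation retraction of $\mathcal S$ onto $\mathcal N$. Hence $\mathcal N$ is contractible and locally contractible. Under (H2), $\pi$ is Hölder continuous with exponent $1/2$.*

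In a degenerate market one might hope to restore continuity by choosing carefully among the maximizers, or by acting suboptimally at portfolios that are not visited in the long run. The next result shows that both remedies can fail.

**Theorem 3** *Let $m=5$, $M=2$ and $\lambda=(0,0,0,0,\frac12)$. There is a market with bounded nonnegative price relatives and $0<\mathcal H^{3}(\mathcal X)<\infty$ such that:*

(i) *for every potential, $\mathcal N$ is not path connected;*

(ii) *no continuous stationary policy has growth rate $g^*$, whatever the initial portfolio.*

In this market one cost-free trade changes no payoff but does change the margin. The best size of that trade oscillates infinitely often as the holding of the costly asset approaches a critical level. So $\mathcal N$ behaves like the topologist's sine curve.

## 4 Markets without short sales

In this section $M=\infty$, so $\mathcal S=\mathcal K=\Delta$. We take a potential with the convexity property of Lemma 1. Let $E$ be the hyperplane $\{\langle\mathbf 1,\cdot\rangle=1\}$, and let
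$$P=\{[q]:\ q\in Q\}\subset E$$
be the polytope of relative prices that lie within the bid-ask spreads. If $k$ assets carry a cost, $P$ has dimension $\min(k,m-1)$. For three costly assets it is a hexagon. Write $\operatorname{proj}_P$ for the Euclidean nearest-point map from $E$ onto $P$, and put
$$\mathcal N^\circ=\mathcal N\cap\Delta^\circ,\qquad\mathcal S^\circ=\pi^{-1}(\Delta^\circ).$$

**Theorem 4** *Let $M=\infty$. Assume that the law of $[X]$ is not singular, or that (H2) holds.*

(i) *$F$ has a locally Lipschitz gradient on $(0,\infty)^m$. The map $\Phi(z)=[\nabla F(z)]$ is a locally bi-Lipschitz homeomorphism of $\Delta^\circ$ onto an open subset of $E$, and $\mathcal N^\circ=\Phi^{-1}(P)$. If the log-ratios $\log(X(i)/X(1))$, $2\le i\le m$, of the coordinates of $X$ form a nondegenerate Gaussian vector, then $\Phi$ is a real-analytic diffeomorphism.*

(ii) *The policy $\pi$ is locally Lipschitz on $\mathcal S^\circ$. There is a locally bi-Lipschitz embedding $\Psi:\mathcal S^\circ\to E$, equal to $\Phi$ on $\mathcal N^\circ$, such that*
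$$\Psi\circ\pi=\operatorname{proj}_P\circ\,\Psi .$$

(iii) *If $\mathcal N\subset\Delta^\circ$, then $\pi$ is Lipschitz on $\Delta$, $\Psi$ is bi-Lipschitz on $\Delta$, and $\Psi(\mathcal N)=P$. In particular $\mathcal N$ is homeomorphic to a closed ball.*

In case (iii) the distribution of the market enters the optimal policy only through the change of coordinates $\Psi$.

The description of the no-trade set by marginal values is the duality of [1], and $\Psi$ is a form of Minty's parametrization of a monotone relation [15]. What is needed beyond these ideas is a two-sided bound on the curvature of $F$. One side holds because $F$ is concave in the holdings and convex in their logarithms. The other comes from the nondegeneracy of the market.

**Corollary 1** *Let $M=\infty$. Suppose that $\mathcal X$ spans $\mathbf R^m$ and that the maximizer of $W(z)=\mathbf E\log\langle z,X\rangle$ over $\Delta$ lies in $\Delta^\circ$. Then for all sufficiently small $\lambda_{\max}$, (H2) holds and $\mathcal N\subset\Delta^\circ$, so Theorem 4(iii) applies.*

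## 5 Conclusion

Under a logarithmic moment condition, every IID market with proportional costs has an exactly optimal control-limit policy. Its no-trade set always has the Čech cohomology of a point. The set is contractible under (H1) or (H2), and it is a bi-Lipschitz copy of the bid-ask polytope under the assumptions of Theorem 4(iii). Without nondegeneracy, both path connectedness and the existence of a continuous optimal policy can fail.

Some questions remain open. The market in Theorem 3 uses short sales, cost-free assets, an asset that can lose all its value, and infinitely many outcomes. We do not know whether a continuous optimal policy always exists when short sales are prohibited, or when there are finitely many outcomes. Theorem 4 does not describe portfolios whose optimal target omits an asset. Lastly, we have treated only the growth rate, and not the risk sensitive criteria of [11, 17].

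## Appendix

### Proof of Lemma 1

Let $\mathcal V$ be the set of concave functions $U$ on $\widehat{\mathcal S}\setminus\{0\}$ that satisfy (3). When $M=\infty$ we also require
$$U(x^\theta y^{1-\theta})\le\theta U(x)+(1-\theta)U(y),\qquad x,y\in(0,\infty)^m,\ 0<\theta<1.\tag{7}$$
The set $\mathcal V$ is convex and contains $\log\langle\mathbf 1,\cdot\rangle$. For $U\in\mathcal V$ and $b,b'\in\mathcal S$, (3) gives
$$U(b)\ge U(b')+\log w(b,b').\tag{8}$$
By (2), $U$ is $(2/\kappa)$-Lipschitz on $\mathcal S$ and $|U|\le\log(2/\kappa^2)$ there. Hence $\mathcal V$ is compact in $C(\mathcal S)$.

By (1), $U(x)-\log|x|$ is bounded. So $F_U(z)=\mathbf EU(zX)\in[-\infty,\infty)$ is well defined on $\widehat{\mathcal K}$ and finite on $(0,\infty)^m$. It is concave, and it is upper semicontinuous by Fatou's lemma.

For $x\in\mathcal C$, the set $\{z\in\widehat{\mathcal K}:x\succeq z\}$ is compact, because $\kappa|z|\le\langle\mathbf 1,z\rangle\le\langle\mathbf 1,x\rangle$ on it. It contains small positive multiples of $\mathbf 1$. Thus $F_U$ has a finite maximum $TU(x)$ on this set. The function $TU$ is concave on $\mathcal C$ and has the last two properties in (3). Also $\sup_{\mathcal S}|TU-TU'|\le\sup_{\mathcal S}|U-U'|$.

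We check that $T$ preserves (7) when $M=\infty$. By continuity (7) extends to $x,y\in\mathbf R^m_+$, and so it holds for $F_U$ there. Let $x,y\in(0,\infty)^m$, put $a=x^\theta y^{1-\theta}$, and let $z$ attain $TU(a)$. We express the trade from $a$ to $z$ as a linear rule. Put
$$k_i=\min(1,z_i/a_i),\qquad c(v)=\sum_i(1-\lambda_i)(1-k_i)v_i,\qquad Av=kv+\frac{c(v)}{c(a)}(z-a)^+ .$$
Since $a\succeq z$, we have $c(a)\ge\sum_i(1+\lambda_i)(z_i-a_i)^+$. If $c(a)=0$, then $(z-a)^+=0$ and we omit the last term of $Av$.

The matrix $A$ is nonnegative and $Aa=z$. Superadditivity of $\ell$ gives $v\succeq Av$ for all $v\ge0$. By Hölder's inequality, $z\le(Ax)^\theta(Ay)^{1-\theta}$ in each coordinate. As $F_U$ is nondecreasing,
$$TU(a)=F_U(z)\le\theta F_U(Ax)+(1-\theta)F_U(Ay)\le\theta\,TU(x)+(1-\theta)\,TU(y).$$

Therefore $U\mapsto TU-TU(e_1)$ maps $\mathcal V$ continuously into itself. By Schauder's theorem it has a fixed point $U$. Take $g=TU(e_1)$ and $V=TU-g$ on $\mathcal C$. ■

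### Proof of Lemma 2

The function $G$ is positive, homogeneous of degree one and quasi-concave on $\mathcal C$, so it is concave. Inequality (8) holds for $V$, and with (1) and (2) it gives the bounds on $G$.

Let $x\in\widehat{\mathcal S}\setminus\{0\}$. As $x$ lies in the open set $\mathcal C$, the function $G$ has a supergradient $p$ at $x$. Homogeneity gives $\langle p,x\rangle=G(x)$ and $G\le\langle p,\cdot\rangle$. Hence $\langle p,\cdot\rangle\ge0$ on
$$\overline{\mathcal C}=\{y:\ \langle q,y\rangle\ge0\text{ for all }q\in Q\}.$$
By Farkas' lemma, $p=aq$ with $a\ge0$ and $q\in Q$. By (1), $a=G(x)/\langle q,x\rangle$ lies between two positive constants that depend only on $\kappa$. Any such $p$ also supports $G$ at $0$. ■

### Proof of Theorem 1

Let $\mathcal G=\{(b,z):b\in\mathcal S,\ z\in\mathcal M(b)\}$. This set is bounded. It is closed because $V$ is continuous and $F$ is upper semicontinuous. So $\mathcal G$ and $\mathcal N$ are compact.

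**(i)** The distance $d(b)$ from $b$ to $\mathcal M(b)$ is lower semicontinuous. Thus the graph $\{(b,z)\in\mathcal G:\|z-b\|=d(b)\}$ of $\widehat\pi$ is a Borel set. A map between Polish spaces with Borel graph is Borel [12, Theorem 14.12], so $\pi$ is Borel.

Let $z\in\mathcal M(b)$. Since $F(z)$ is finite, $zX\neq0$ almost surely. No larger multiple of $z$ is feasible, so $z=w(b,[z])[z]$. Hence $\pi$ is a stationary policy that trades from $b$ to $\widehat\pi(b)$.

Put $y_t=(1-t)b+tz$ for $0\le t\le1$. Then $b\succeq y_t\succeq z$, so
$$V(b)+g\ge V(y_t)+g\ge F(z)=V(b)+g.\tag{9}$$
Taking $t=1$ shows that $[z]\in\mathcal N$ for every $z\in\mathcal M(b)$.

If $b\in\mathcal N$, then $\pi(b)=b$. Suppose $b\notin\mathcal N$ and $z=\widehat\pi(b)$. If $[y_t]\in\mathcal N$ for some $t<1$, then $y_t\in\widehat{\mathcal K}$, and $F(y_t)=V(y_t)+g=V(b)+g$ by (9). So $y_t$ is a point of $\mathcal M(b)$ nearer to $b$ than $z$, which is impossible. This proves the statement about the segment, and with it $\pi(b)\in\partial\mathcal N$.

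**(ii)** We use the Vietoris–Begle theorem [18, Section 6.9]. It states that a continuous surjection between compact Hausdorff spaces, all of whose fibers have the Čech cohomology of a point, induces an isomorphism in Čech cohomology.

The projection $\mathcal G\to\mathcal S$ has nonempty compact convex fibers, and $\mathcal S$ is convex. So $\mathcal G$ has the cohomology of a point. The identity map of $\mathcal N$ factors through $\mathcal G$, as $b\mapsto(b,b)$ followed by $(b,z)\mapsto[z]$. Therefore $\mathcal N$ has the cohomology of a point as well.

**(iii)** Let $a=\frac{\kappa^2}{2m}\mathbf 1$. By (2), $b\succeq a$ for every $b\in\mathcal S$. Let $z\in\widehat{\mathcal K}$ with $b\succeq z$, and let $0<t<1$. Concavity of $G$ and (4) give
$$\mathbf E\log\big((1-t)G(zX)+tG(aX)\big)\le F\big((1-t)z+ta\big)\le V(b)+g.\tag{10}$$
By Lemma 2, $G(aX)/|X|$ lies between two positive constants, and $G(zX)/|X|$ is bounded uniformly in $b$ and $z$.

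Consider any admissible policy, and put $D_n=V(x_{n+1})-V(x_n)$. The difference $\sum_{k<n}D_k-\log S_n$ is bounded, and $\mathbf ED_n\le g$ by (4). So the growth rate is at most $g$. For the almost sure bound put
$$D_n^t=\log\big((1-t)G(z_nX_n/S_n)+tG(aX_n)\big)-V(b_n)\ \ge\ D_n+\log(1-t).$$
The variables $D_n^t-\log|X_n|$ are uniformly bounded. By (10), their conditional means given the past are at most $g-\mathbf E\log|X|$. The strong laws for martingale differences and for IID variables give
$$\limsup_n\tfrac1n\log S_n\le g-\log(1-t)\quad\text{a.s.}$$
Now let $t\downarrow0$ along a sequence.

For the policy $\pi$ we use the familiar first-order condition for log-optimality (compare [3]). Let $z\in\mathcal M(b)$ and $R=G(aX)/G(zX)$. Then (10) reads $\mathbf E\log(1-t+tR)\le0$. Divide by $t$ and let $t\downarrow0$. The integrands are at least $t^{-1}\log(1-t)$, so Fatou's lemma gives $\mathbf ER\le1$.

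Under $\pi$, the variables $Y_n=D_n-\log|X_n|$ are therefore bounded above and satisfy $\sup_n\mathbf Ee^{-Y_n}<\infty$. So their second moments are bounded. Their conditional means equal $g-\mathbf E\log|X|$. The same two strong laws give $\frac1n\log S_n\to g$ almost surely. Since $\mathbf ED_n=g$, the growth rate of $\pi$ is $g$, and $g=g^*$. ■

### Proof of Lemma 3

**The case (H1).** Suppose $F$ is finite and affine on a segment $\{z+th:|t|\le1\}\subset\widehat{\mathcal K}$ with $h\ne0$. We show that $\mathcal H^{m-2}(\mathcal X)<\infty$.

The concave function $t\mapsto V((z+th)X)$ must be affine almost surely. Its exponential is concave by Lemma 2, so it is constant. By continuity of $G$,
$$G((z\pm h)\xi)=G(z\xi)\qquad\text{for all }\xi\in\mathcal X .$$
For each $\xi\in\mathcal X$ choose $p_\xi$ supporting $G$ at $z\xi$. For $\xi,\xi'\in\mathcal X$ we have
$$\langle p_{\xi'},z\xi'\rangle=G((z\pm h)\xi')\le\langle p_\xi,z\xi'\rangle\pm\langle p_\xi,h\xi'\rangle,$$
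and therefore
$$|\langle p_\xi h,\xi'\rangle|\le\langle p_\xi-p_{\xi'},z\xi'\rangle.\tag{11}$$
Taking $\xi'=\xi$ gives $\langle p_\xi h,\xi\rangle=0$. Exchanging $\xi$ and $\xi'$ gives $\langle p_{\xi'}-p_\xi,z\xi\rangle\ge0$. Combining these two facts with (11), we obtain
$$|\langle p_\xi h,\xi'-\xi\rangle|\le\langle p_\xi-p_{\xi'},z(\xi'-\xi)\rangle\le|z|\,\|p_\xi-p_{\xi'}\|\,\|\xi'-\xi\|.\tag{12}$$

Write $p_\xi h=n_\xi+c_\xi\mathbf 1$ with $n_\xi\perp\mathbf 1$. Pairing with $\xi\in\Delta$ gives $c_\xi=-\langle n_\xi,\xi\rangle$, so $\|p_\xi h\|\le(1+\sqrt m)\|n_\xi\|$. The vectors $p_\xi$ lie in a compact subset of $(0,\infty)^m$. Hence there is $\delta>0$ with $\|n_\xi\|\ge\delta$ for all $\xi$. For the same reason, we can split $\mathcal X$ into finitely many pieces on each of which
$$\|p_\xi-p_{\xi'}\|\le\frac{\delta}{2(|z|+|h|)} .$$

Fix a piece and a point $\xi_0$ in it. For $\xi,\xi'$ in this piece, (12) gives
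$$|\langle n_{\xi_0},\xi'-\xi\rangle|=|\langle p_{\xi_0}h,\xi'-\xi\rangle|\le\tfrac\delta2\|\xi'-\xi\|\le\tfrac12\|n_{\xi_0}\|\,\|\xi'-\xi\| .$$
So the orthogonal projection onto the $(m-2)$-dimensional space $\{\mathbf 1,n_{\xi_0}\}^\perp$ multiplies distances within the piece by at least $\sqrt3/2$. The piece is thus a Lipschitz image of a bounded subset of $\mathbf R^{m-2}$, and its $\mathcal H^{m-2}$ outer measure is finite. Summing over the pieces contradicts (H1).

**The case (H2).** We may assume that $F(z)$ and $F(z')$ are finite. Put $h=z-z'$, $\xi=[X]$, $a=G(z\xi)$ and $a'=G(z'\xi)$. If $p$ supports $G$ at $z\xi$, then $a-a'\ge\langle p,h\xi\rangle$. This is at least $C_0^{-1}\ell(h\xi)$ when $\ell(h\xi)>0$. Exchanging $z$ and $z'$, we get
$$|a-a'|\ge C_0^{-1}\Big(|\langle h,\xi\rangle|-\sum_i\lambda_i|h_i|\xi_i\Big)^+ .$$
The second moment of the right side is continuous in $h$ and homogeneous of degree two. By (H2) it is positive for $h\ne0$. So it is at least a constant times $|h|^2$.

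Finally, $G$ is concave, $a+a'$ is bounded, and
$$\log\frac{a+a'}2-\frac{\log a+\log a'}2\ge\frac{(a-a')^2}{2(a+a')^2}.$$
Taking expectations gives (6). ■

### Proof of Theorem 2

By Lemma 3, $\mathcal M(b)$ is a single point. So $\widehat\pi$ has the compact graph $\mathcal G$ and is continuous, and the same holds for $\pi$. By Theorem 1, $\pi$ maps $\mathcal S$ into $\mathcal N$ and fixes $\mathcal N$. Since $\mathcal S$ is convex, the stated maps form a strong deformation retraction. A retract of a convex set is contractible and locally contractible.

Assume (H2). Let $z=\widehat\pi(b)$, $z'=\widehat\pi(b')$ and $w=w(b,b')$. Then $wz'$ is feasible from $b$. By (2) and (8),
$$F(wz')=V(b')+g+\log w\ge F(z)-(4/\kappa)|b-b'| .$$
The midpoint of $z$ and $wz'$ is also feasible from $b$, so (6) gives $c|z-wz'|^2\le(2/\kappa)|b-b'|$. Moreover $1-w\le(2/\kappa)|b-b'|$ and $|z'|\le1/\kappa$. Hence $\widehat\pi$ is Hölder continuous with exponent $1/2$. So is $\pi$, because $\langle\mathbf 1,\widehat\pi\rangle\ge\kappa^2/2$. ■

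### Proof of Theorem 3

**Step 1: coordinates.** Put $L(x)=x_1+x_2+2x_3+2x_4+\frac12x_5$. Every $x\in\widehat{\mathcal S}$ satisfies $L(x)\ge0$. For vectors with the sign pattern
$$x_1,x_2,x_5\ge0\ge x_3,x_4,\tag{13}$$
the condition $L(x)\ge0$ is equivalent to $x\in\widehat{\mathcal S}$.

On portfolios we use the affine coordinates
$$s=z_5,\qquad B=-z_3-z_4,\qquad\rho=z_1-z_2+z_3-z_4,\qquad\tau=z_1-z_2+2(z_3-z_4).$$
All price relative vectors will have the form
$$X(\alpha,\beta,\gamma,d)=(\alpha+d,\ \alpha-d,\ \beta+d,\ \beta-d,\ \gamma).$$
For such an $X$, the first four coordinates of $zX$ sum to $\alpha(1+B-s)-\beta B+d\rho$, and the fifth is $\gamma s$. Neither quantity depends on $\tau$. On the other hand,
$$L(zX)=\alpha(1+B-s)-2\beta B+d\tau+\tfrac12\gamma s.\tag{14}$$
To an affine function $\phi(s,\tau)=a_0+a_1s+a_2\tau$ we associate the vector
$$X_\phi=X\big(a_0,\ \tfrac12(1+a_0),\ 2(a_0+a_1),\ a_2\big).$$
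By (14), $L(zX_\phi)=\phi(s,\tau)-B$.

**Step 2: the market.** Let $r_k=2^{-k}/100$ and $s_k=\frac1{10}+r_k$ for $k\ge1$, and let $J=[\frac1{10},s_1]$. Let $\mathcal A$ consist of the functions
$$\phi_0=\tfrac1{10}+5s,\qquad\phi_\infty=\tfrac14+2s,\qquad\phi_\pm=\phi_\infty+\tfrac1{10}\big(\tfrac1{10}\pm\tau\big),$$
$$\phi_k=\phi_\infty-2r_k\big(s-\tfrac1{10}\big)+r_k^2\big(1+(-1)^k\tfrac{\tau}{10}\big),\qquad k\ge1 .$$
Let $\nu$ be a probability measure whose support is the compact set
$$\{X_\phi:\phi\in\mathcal A\}\ \cup\ \{X(1,\beta,\gamma,d):\ \tfrac9{10}\le\beta\le1,\ 1\le\gamma\le4,\ |d|\le\tfrac1{10}\}.\tag{15}$$
All coordinates of these vectors lie in $[\frac1{10},11]$.

Let $X$ take each of the two values $X(2,1,0,\pm\frac12)$ with probability $(1-\eta)/2$, and let it be drawn from $\nu$ with probability $\eta$. The number $\eta>0$ will be chosen small. The sets $\mathcal X$ and $\mathcal K$ do not depend on $\eta$. The support $\mathcal X$ lies in the three-dimensional section $\{\xi_1-\xi_2=\xi_3-\xi_4\}$ of $\Delta$ and has interior in that section. Hence $0<\mathcal H^3(\mathcal X)<\infty$.

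Put $\psi=\inf_{\phi\in\mathcal A}\phi$, a concave function of $(s,\tau)$. By Step 1, every $z\in\mathcal K$ satisfies $B\le\psi(s,\tau)$. Consider the region
$$\mathcal R=\{0\le s\le\tfrac15,\ \ |\tau|+2|\rho|\le B\le\tfrac35\}.$$
Since $z_3-z_4=\tau-\rho$ and $z_1-z_2=2\rho-\tau$, portfolios in $\mathcal R$ have the sign pattern (13). On $\mathcal R$, formula (14) gives $L(zX)=2-2s\pm\tau/2>0$ for the two main outcomes. For the second family in (15), which contains $\mathbf 1$, it gives $L(zX)\ge1-B-s-|\tau|/10>0$. Therefore
$$\mathcal K\cap\mathcal R=\{z\in\mathcal R:\ B\le\psi(s,\tau)\}.\tag{16}$$

**Step 3: the function $\psi$.** Let $\psi^*(s)=\max_\tau\psi(s,\tau)$. We record three facts.

- For $0\le s\le\frac1{10}$ we have $\psi^*(s)=\psi(s,0)=\min(\phi_0,\phi_\infty)$.
- For $\frac1{10}\le s\le\frac3{20}$ we have $\psi(s,0)\ge\phi_\infty-(s-\frac1{10})^2\ge\phi_\infty-\frac1{400}$. So $0.44\le\psi^*(s)\le0.55$, and comparison with $\phi_\pm$ shows that every maximizing $\tau$ has $|\tau|\le\frac18$.
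- For $s\ge\frac1{20}$ we have $\phi_0\ge\phi_\infty$. So $\psi^*(s)-2s$ is $\frac1{100}$-Lipschitz there.

Now take $s=s_k$ and $|\tau|\le\frac1{10}$. For $j\in\{1,2,\dots,\infty\}$ with $j\ne k$, and with $r_\infty=0$,
$$\phi_j-\phi_k\ge(r_j-r_k)^2-\frac{r_j^2+r_k^2}{100}>0,$$
because $|r_j-r_k|\ge\frac12\max(r_j,r_k)$. Also $\phi_0,\phi_\pm\ge\phi_\infty$ on this range. So $\psi(s_k,\tau)=\phi_k(s_k,\tau)$ for $|\tau|\le\frac1{10}$, and this is strictly increasing in $(-1)^k\tau$. By concavity,
$$\text{every maximizer of }\psi(s_k,\cdot)\text{ satisfies }(-1)^k\tau\ge\tfrac1{10}.\tag{17}$$

**Step 4: the optimal trades.** Let $V$ be any potential. The first four assets are cost-free, so by (3) the value $V(x)$ depends only on $x_1+\dots+x_4$ and $x_5$. It equals $\log\langle\mathbf 1,x\rangle$ when $x_5=0$. On $\mathcal K$ we thus have $F=(1-\eta)F_0+\eta F_1$, where
$$F_0=\tfrac12\log\big(2+B-2s+\tfrac\rho2\big)+\tfrac12\log\big(2+B-2s-\tfrac\rho2\big),\qquad F_1(z)=\int V(zx)\,\nu(dx).$$
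Neither function depends on $\tau$. By Lemma 2, $F_1$ is bounded and Lipschitz on $\mathcal K$, with constants independent of $\eta$ and $V$. All smallness conditions on $\eta$ below are therefore independent of $V$.

Let $f_\eta(s)$ and $f_0(s)$ be the maxima of $F$ and $F_0$ on the slice $\mathcal K\cap\{z_5=s\}$. Both are concave in $s$. We have $F_0\le\log(2+B-2s)$, with equality at a finite value only if $\rho=0$. So Steps 2 and 3 give
$$f_0(s)=\log\big(2-2s+\psi^*(s)\big),\qquad0\le s\le\tfrac3{20}.$$
The slopes of $f_0$ are at least $\frac43$ on $(0,\frac1{20})$, and at most $\frac1{100}$ in absolute value on $(\frac1{20},\frac3{20})$. As $\eta\to0$, $f_\eta\to f_0$ uniformly on $[0,\frac3{20}]$. By concavity, for small $\eta$ the slopes of $f_\eta$ exceed $1$ on $[0.03,0.045]$ and lie in $(-0.1,0.1)$ on $[0.055,0.14]$.

Call $[z]$, for $z\in\mathcal M(b)$, an *optimal target* of $b$. The optimal targets are the maximizers over $\mathcal K$ of $\log w(b,\cdot)+F$. Here
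$$w(b,z)=\min\Big\{\frac{2+b_5}{2+s},\ \frac{2-b_5}{2-s}\Big\}.$$
The slope of $\log w$ in $s$ is $1/(2-s)$ for $s<b_5$, and $-1/(2+s)$ for $s>b_5$.

The function $s\mapsto\log w+f_\eta(s)$ is quasi-concave. Indeed, its superlevel sets are the images of the convex sets $\{y\in\widehat{\mathcal K}:b\succeq y,\ F(y)\ge c\}$ under the continuous map $y\mapsto[y]_5$. Comparing slopes now yields two conclusions for small $\eta$.

(a) If $b_5=0$, every optimal target has $0.04\le s\le0.06$.

(b) If $b_5\in J$, every optimal target has $s=b_5$ and maximizes $F$ on that slice.

We need one more conclusion.

(c) For all $k$, every maximizer of $F$ on the slice $s=s_k$ has $(-1)^k\tau\ge\frac1{10}$.

To prove (c), note that the maximizers of $F_0$ on the slices $s\in J$ form the compact set
$$Z=\{s\in J,\ \rho=0,\ B=\psi(s,\tau)=\psi^*(s)\}.$$
By Step 3, $Z$ lies in the interior of $\mathcal R$. Choose an open set $O$ with $Z\subset O\subset\mathcal R$ on which $\partial F_0/\partial B\ge\frac13$.

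A maximizer of $F$ on a slice $s\in J$ satisfies $F_0\ge f_0(s)-C\eta$ for a fixed constant $C$. By compactness, all such maximizers lie in $O$ when $\eta$ is small. Since $F_1$ is uniformly Lipschitz, $F$ is strictly increasing in $B$ locally in $\mathcal K\cap O$ when $\eta$ is small.

Suppose that at such a maximizer $\tau$ did not maximize the concave function $\psi(s,\cdot)$. A small change of $\tau$ would then give $B<\psi(s,\tau)$ without changing $F$. By (16) we could next increase $B$, and with it $F$. This is impossible, so (17) proves (c). We now fix $\eta$ so that (a), (b) and (c) hold.

**Step 5: proof of (i).** Optimal targets lie in $\mathcal N$, so by (b) the set $\mathcal N$ meets every slice $s\in J$. A point of $\mathcal N$ is its own optimal target. So by (b) and (c), the points of $\mathcal N$ with $s=s_k$ have $(-1)^k\tau\ge\frac1{10}$.

Suppose a path in $\mathcal N$ led from the slice $s=s_1$ to the slice $s=\frac1{10}$. The first times $t_k$ at which it reaches $s=s_k$ increase, so they converge. But the values of $\tau$ at these times do not converge. Hence no such path exists.

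**Step 6: proof of (ii).** Suppose a continuous stationary policy $\sigma$ has growth rate $g^*=g$ from some initial portfolio. The function
$$\Gamma(b)=V(b)+g-\log w(b,\sigma(b))-F(\sigma(b))$$
is nonnegative and lower semicontinuous. It vanishes exactly when $\sigma(b)$ is an optimal target of $b$. Since
$$\mathbf EV(x_{n+1})=V(x_1)+ng-\sum_{k\le n}\mathbf E\Gamma(b_k),$$
we have $\frac1n\sum_{k\le n}\mathbf E\Gamma(b_k)\to0$.

Let $\mu$ be a weak limit point of the averaged laws of $b_1,\dots,b_n$. The chain is weak Feller because $\sigma$ is continuous, so $\mu$ is invariant. By lower semicontinuity $\int\Gamma\,d\mu=0$. As $\{\Gamma>0\}$ is open, $\Gamma$ vanishes on $\operatorname{supp}\mu$.

If $b\in\operatorname{supp}\mu$ and $\xi\in\mathcal X$, then $[\sigma(b)\xi]\in\operatorname{supp}\mu$. Indeed, each neighborhood of this point is reached in one step with positive probability from all portfolios near $b$, and $\mu$ is invariant.

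Applying this to a main outcome, we find $b\in\operatorname{supp}\mu$ whose fifth coordinate is $0$. By (a), $z=\sigma(b)$ has $0.04\le s\le0.06$. The path
$$\gamma\mapsto[z\,X(1,1,\gamma,0)],\qquad1\le\gamma\le4,$$
also lies in $\operatorname{supp}\mu$. Its fifth coordinate is $\gamma s/(1-s+\gamma s)$. This increases from at most $0.06$ to at least $1/7$, so it crosses all of $J$.

Since $\Gamma$ vanishes on this path, $\sigma$ maps it to a path in $\mathcal N$. By (b), the image joins the slices $s=\frac1{10}$ and $s=s_1$. This contradicts Step 5. ■

### Proof of Theorem 4

Either hypothesis allows us to use Theorem 2. So $\widehat\pi$ is continuous and $\mathcal S^\circ$ is relatively open in $\Delta$.

**Step 1: an upper bound on the curvature.** The function $u\mapsto F(e^u)$ is convex and nondecreasing, and it increases by $t$ when $t\mathbf 1$ is added to $u$. So its subgradients lie in $\Delta$. Let $z\in(0,\infty)^m$, and let $\theta$ be a subgradient at $\log z$. If $|h_i|\le z_i/2$ for all $i$, then
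$$F(z+h)-F(z)\ge\sum_i\theta_i\log(1+h_i/z_i)\ge\sum_i\theta_ih_i/z_i-\max_i(h_i/z_i)^2 .$$
Thus the concave function $F$ is also locally semiconvex. A function that is both semiconcave and semiconvex, with quadratic error, has a locally Lipschitz gradient [5, Corollary 3.3.8]. So $F$ has one on $(0,\infty)^m$. The same argument applies to $V$.

**Step 2: a lower bound on the curvature.** We claim that on each compact convex subset of $(0,\infty)^m$ there is $c>0$ with
$$\langle\nabla F(z)-\nabla F(z'),z'-z\rangle\ge c\|z-z'\|^2.\tag{18}$$
Under (H2) this follows from (6).

Suppose instead that the law of $[X]$ is not singular. Replace $X$ by $e^Z[X]$, where $Z$ is an independent standard normal variable. This changes $F$ only by a constant. The new law dominates a nonzero measure under which $\log X$ has a bounded, compactly supported density $f$ on $\mathbf R^m$. Put
$$v(u)=V(e^u),\qquad F_a(z)=\int v(\log z+u)f(u)\,du .$$
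Then $F-F_a$ is concave. By Step 1 the second derivatives of $v$ are locally bounded, so the convolution $F_a$ is $C^2$. It suffices to show that its Hessian is negative definite at every point.

Fix $z$ and $h\ne0$, put $y_i=h_i/z_i$, and let $\partial_y$ denote the derivative in the direction $y$. Then
$$-\langle h,D^2F_a(z)h\rangle=\int k(\log z+u)f(u)\,du,\qquad k=\sum_iy_i^2\,\partial_iv-\partial_y^2v .$$
At almost every $u$, the function $t\mapsto V(e^u(\mathbf 1+ty))$ has first derivative $\partial_yv(u)$ and second derivative $-k(u)$ at $t=0$. Its exponential is concave, so $k\ge(\partial_yv)^2$ almost everywhere.

If the integral were zero, both $k$ and $\partial_yv$ would vanish on a set of positive measure. The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set [7, Section 3.1]. So $\partial_y^2v=0$ almost everywhere on this set, and there $k=\sum_iy_i^2\partial_iv$. By Lemma 2 every $\partial_iv$ is positive, so $k>0$, a contradiction. This proves (18).

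**Step 3: proof of (i).** By Steps 1 and 2, $\nabla F$ is injective and locally bi-Lipschitz on $(0,\infty)^m$. By invariance of domain it is a homeomorphism onto an open set. It is nonnegative and homogeneous of degree $-1$, and $\langle\nabla F(z),z\rangle=1$. So it maps rays onto rays. Hence $\Phi$ is a locally bi-Lipschitz homeomorphism onto an open subset of $E$, with inverse $p\mapsto[(\nabla F)^{-1}(p)]$.

Let $b\in\Delta$ and $z\in(0,\infty)^m$ with $b\succeq z$. The positivity constraints are inactive at $z$. So $z\in\mathcal M(b)$ if and only if $\langle\nabla F(z),b-z-y\rangle\le0$ for all $y\in\overline{\mathcal C}$. The cone $\overline{\mathcal C}$ contains $b-z$, and its dual cone is generated by $Q$. Therefore
$$z\in\mathcal M(b)\iff\Phi([z])\in P\ \text{ and }\ \langle\nabla F(z),b-z\rangle=0.\tag{19}$$
Taking $z=b$ gives $\mathcal N^\circ=\Phi^{-1}(P)$.

In the Gaussian case, replace $X$ by $e^ZX/X(1)$, with $Z$ as in Step 2. Up to a constant, $F(e^u)$ is then the convolution of the Lipschitz function $v$ with a nondegenerate Gaussian density on $\mathbf R^m$. So $F$ is real-analytic. Its Hessian is invertible by (18), and the analytic inverse function theorem completes the proof of (i).

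**Step 4: proof of (ii).** Let $b,b'$ range over a compact subset of $\mathcal S^\circ$. Then $z=\widehat\pi(b)$ and $z'=\widehat\pi(b')$ range over a compact subset of $(0,\infty)^m$. By (19),
$$\langle\nabla F(z)-\nabla F(z'),(b-z)-(b'-z')\rangle=-\langle\nabla F(z),b'-z'\rangle-\langle\nabla F(z'),b-z\rangle\le0 .$$
Together with (18) and Step 1, this gives
$$c\|z-z'\|^2\le\langle\nabla F(z)-\nabla F(z'),b'-b\rangle\le C\|z-z'\|\,\|b-b'\| .$$
So $\widehat\pi$ and $\pi$ are locally Lipschitz on $\mathcal S^\circ$.

For $b\in\mathcal S^\circ$ let $z=\widehat\pi(b)$ and $p=\Phi(\pi(b))\in P$. Let $n$ be the orthogonal projection of $z-b$ onto $\mathbf 1^\perp$, and define
$$\Psi(b)=p+n .$$
This map is locally Lipschitz and equals $\Phi$ on $\mathcal N^\circ$. For $p'\in P$, the relation $b\succeq z$ and (19) give
$$\langle n,p'-p\rangle=\langle z-b,p'-p\rangle=-\langle p',b-z\rangle\le0 .$$
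This inequality characterizes the nearest point of a convex set. Hence $\operatorname{proj}_P\Psi(b)=p=\Psi(\pi(b))$.

It remains to invert $\Psi$. From $y=\Psi(b)$ we recover $p=\operatorname{proj}_Py$ and $n=y-p$. Since $\langle p,z-b\rangle=0$, we have $z-b=n-\langle p,n\rangle\mathbf 1$. Thus $\langle\mathbf 1,z\rangle=1-m\langle p,n\rangle$, and
$$b=\big(1-m\langle p,n\rangle\big)\Phi^{-1}(p)-n+\langle p,n\rangle\mathbf 1 .$$
The right side is a locally Lipschitz function of $y$. So $\Psi$ is a locally bi-Lipschitz embedding.

**Step 5: proof of (iii).** If $\mathcal N\subset\Delta^\circ$, then $\mathcal S^\circ=\Delta$. By compactness, the local Lipschitz bounds for $\pi$, $\Psi$ and $\Psi^{-1}$ become global. The set $\Psi(\mathcal N)=\Phi(\mathcal N)=P\cap\Phi(\Delta^\circ)$ is nonempty, compact and relatively open in $P$. Since $P$ is connected, it equals $P$. ■

### Proof of Corollary 1

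For small costs (H2) follows from (5). Put $\delta=\log\frac{1+\lambda_{\max}}{1-\lambda_{\max}}$. On $\Delta$ we have $\log w\ge-\delta$. So $|V|\le\delta$ by (8), and $W-\delta\le F\le W+\delta$.

Let $b^*$ maximize $W$ over $\Delta$. For $b\in\mathcal N$ we have $F(b)\ge F(b^*)+\log w(b,b^*)$, and therefore $W(b)\ge W(b^*)-3\delta$.

The function $W$ is upper semicontinuous, and its maximizer is unique because $\mathcal X$ spans $\mathbf R^m$. As $b^*\in\Delta^\circ$, the supremum of $W$ over the compact set $\Delta\setminus\Delta^\circ$ is less than $W(b^*)$. Hence $\mathcal N\subset\Delta^\circ$ when $\delta$ is small. ■
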